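# Online Matrix Completion in Fully Polynomial Time: Optimal Regret with Many Hott Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In online matrix completion, each of $M$ users receives one of $N$ items in each of $T$ rounds, and the mean rewards form an unknown bounded matrix of rank $r$. Let $\nu=1+N/M$. Per-user regret of order $\min\{T,\sqrt{\nu T}\}$ is unavoidable. To our knowledge, this rate has been attained only at rank one or when users share a few reward vectors. We give two algorithms that run in time polynomial in $M,N,T$ **and** $r$. They need no incoherence, conditioning, gap or cluster-size assumption. Up to factors polynomial in $r$ and $\log(MNT)$:

1. HottElim has the optimal regret $\sqrt{\nu T}$ whenever the number of hott items is at most $(M+N)/T$. Approximate hott items suffice, so it is optimal for *every* rank-$r$ matrix once $M+N\ge T^{(r+3)/4}$.
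2. ScoutElim has regret $\sqrt{\nu T}+(N/M)^{1/5}T^{3/5}$ for every rank-$r$ matrix and all $M,N,T$. This improves on the $T^{2/3}$ rate of explore-then-commit.

Both algorithms complete a low rank matrix entrywise on an arbitrary set of entries, for most users, while rarely looking outside that set.

## 1 Introduction

A recommendation system learns only from the items it recommends, and poor recommendations are costly. Jain and Pal [JP23] modelled this as online completion of a low rank reward matrix, with emphasis on the regime $M,N\gg T$. For incoherent, well-conditioned matrices of constant rank, their explore-then-commit algorithm has per-user regret $\widetilde O(\nu^{1/3}T^{2/3})$. They obtained the optimal $\sqrt T$ rate at rank one.

The optimal rate is also known when the matrix has only $r$ distinct rows [PSSJ23, L+23, LZ26]. Much less is known for general rank. In our normalization, Lee et al. [L+23] obtain the exponent $1-1/(3r+2)$ on $T$. Jedra et al. [JRSP24] obtain $N^{1/4}\sqrt T$ for incoherent, well-conditioned matrices with $M\asymp N$, and state the optimal rate as an open question.

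Baby and Pal [BP24] proposed a way past rank one: assume that every user's best item lies in a small set of *hott items*. Their gap-dependent bound needs balanced user clusters and a completion oracle for sub-matrices. It hides a polynomial in the number of hott items, and their running time is exponential in $r$. They suggest the number of hott items as a finer parameter of the problem (their Remark 2), and they leave computational complexity for future work. We address both points.

**Techniques and Contributions:**

- We move the number $h$ of hott items out of the leading term of the regret, in fully polynomial time (Theorem 1). The rate remains optimal until hott items make up a $1/T$ fraction of the catalogue.
- At fixed rank, every matrix has $O(T^{(r-1)/4})$ approximate hott items. So in large systems the hott items assumption can be dropped altogether (Corollary 1). This answers the question of [JRSP24] for uniform arrivals in that regime, with an efficient algorithm.
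- For all remaining instances we lower the exponent of $T$ from $2/3$ to $3/5$ (Theorem 2).

We do not obtain the optimal rate for all $M,N,T$. Our polynomial factors in $r$ also have large degree.

**Technical Challenges:** After some elimination, the surviving user–item pairs form a bipartite graph. Entries on the graph are cheap to observe, and entries off it are expensive. This causes three difficulties.

1. The graph need not split into a few sub-matrices.
2. Small average error is not enough, since the one wrong entry of a user may be that user's best item.
3. Each user has only $T$ rounds. A few users with accurately known embeddings therefore cannot test the whole catalogue.

Our main tool, Plan (Lemma 2), reads the embeddings of a few random users, called scouts. From them it finds, for every item, a small set of neighbors that approximately spans most of its other neighbors. It does so without reading the embeddings of the neighbors it selects.

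## 2 Problem Formulation and Results

### 2.1 Formulation

**Notations:** Let $\nu=1+N/M$ and $D=2\lceil C_0\,r\log(2MNT)\rceil$, where $C_0$ is a large absolute constant. We write $X\lesssim Y$ if $X\le D^{C}Y$ for an absolute constant $C$. "With high probability" (w.h.p.) means with failure probability at most $(DMN)^{O(1)}e^{-D}$. For large $C_0$, all our failure probabilities sum to at most $1/T$.

A *$p$-sample* of a set keeps each element independently with probability $p$. A *graph* is a set $G\subseteq[M]\times[N]$ of edges. We write $G(u)$ for the items adjacent to user $u$, and $G(j)$ for the users adjacent to item $j$.

The unknown matrix $R\in[-1,1]^{M\times N}$ has rank at most $r\le\min\{M,N\}$. In round $t$, each user $u$ is recommended one item $\rho_u(t)$. We observe $R_{u\rho_u(t)}$ plus independent, zero-mean, $1$-sub-Gaussian noise. The algorithm knows $M,N,T,r$. With $R_u^\star=\max_jR_{uj}$, the regret is

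$$\mathsf{Reg}=\frac1M\,\mathbb E\sum_{t\le T}\sum_{u\le M}\big(R_u^\star-R_{u\rho_u(t)}\big).$$

**Definition 1 (Hott set).** A nonempty set $\mathcal A\subseteq[N]$ is *$(h,\zeta)$-hott* if $|\mathcal A|\le h$ and

$$\frac1M\sum_u\Big(R_u^\star-\max_{j\in\mathcal A}R_{uj}\Big)\le\zeta .$$

The best-item property in Lemma 1 of [BP24] is the case $h=r$, $\zeta=0$. The set $\mathcal A$ is never known to the algorithm.

### 2.2 Main Results

**Theorem 1.** Let $1\le h\le N$ and $\zeta\ge0$. If $R$ has an $(h,\zeta)$-hott set, then HottElim$(h,\zeta)$ satisfies

$$\mathsf{Reg}\lesssim\sqrt{\nu T}+\Big(\frac{hN}{M^2}\Big)^{1/6}T^{2/3}+\zeta T .$$

It uses $\lesssim MN^2+MT$ arithmetic operations.

**Corollary 1.** In each of the following cases, HottElim with parameters depending only on $M,N,T,r$ has $\mathsf{Reg}\lesssim\sqrt{\nu T}$.

- (a) $R$ has an $(h,T^{-1/2})$-hott set with $hT\le M+N$.
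- (b) $R$ is arbitrary and $M+N\ge T^{(r+3)/4}$.

**Theorem 2.** For all $M,N,T$ and every $R$, ScoutElim satisfies

$$\mathsf{Reg}\lesssim\sqrt{\nu T}+(N/M)^{1/5}\,T^{3/5}.$$

It uses $\lesssim MN^2+MT$ arithmetic operations.

**Remark 1 (Optimality).** For $N\ge2$, regret $\Omega(\min\{T,\sqrt{\nu T}\})$ is necessary even at rank one with two hott items. Identical rows give an $N$-armed bandit with $MT$ pulls, which forces $\Omega(\min\{T,\sqrt{NT/M}\})$. Rows $\pm\frac1{2\sqrt T}(1,-1,0,\dots,0)$ with independent signs force $\Omega(\sqrt T)$. Both are standard bandit lower bounds [LS20, Ch. 15].

**Remark 2 (Gaps).** The logarithmic bound of [BP24] is incomparable to ours, and it cannot hold in our generality. Let $N\ge2$. Let $R^0$ equal $1/2$ in column $1$ and $0$ elsewhere. Form $R^1$ by setting a random column $j\neq1$ to $1$ on a random set of $k$ users. Both matrices have at most two hott items and gap $1/2$.

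If an algorithm has regret $x$ on $R^0$, its expected number of visits to the altered entries is $2kx/(N-1)$. The runs on $R^0$ and $R^1$ agree until the first such visit. So either $x\ge(N-1)/(4k)$, or the regret on $R^1$ is at least $kT/(4M)$. For $N/M\le T\le MN$, taking $k=\lfloor\sqrt{MN/T}\rfloor$ forces regret $\Omega(\sqrt{NT/M})$.

**Remark 3 (Random arrivals).** The bounds also hold if $MT$ users arrive one at a time, uniformly at random. Our phases consist of batches, each lasting some $n\ge D^2$ rounds. By inequality (2) below, $4Mn$ arrivals give every user between $n$ and $9n$ visits, and no user has more than $2T+D^2$ visits overall. The proof of Lemma 1 then goes through.

## 3 Algorithm HottElim and Analysis of Reg (Theorem 1)

**Queries and phases.** In a phase with accuracy $\eta$, a *query* to $(u,j)$ recommends $j$ to $u$ for $\lceil 2D/\eta^2\rceil$ rounds and stores the average reward $Y_{uj}$. Later queries to that entry in the same phase reuse the stored value. We may imagine that all of $Y$ is drawn before the phase. W.h.p. $|Y_{uj}-R_{uj}|\le\eta$ everywhere, and from now on $Y$ is a fixed matrix with this property.

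Queries are issued in batches, and users work in parallel. A user with nothing to query is recommended any item adjacent to it in the current graph $G$. The *length* of a routine is the sum, over its batches, of the largest number of queries to one user. A query is *outside* if it is not an edge of $G$.

> **Algorithm 1: PhasedElim$(\gamma)$**, for $\gamma\ge T^{-1/2}$
>
> 1. Set $G=[M]\times[N]$.
> 2. For each $\ell=1,2,\dots$ with $\epsilon_\ell:=2^{-\ell}\ge\gamma$:
>    - Run an estimation routine on $G$, with accuracy $\eta=\epsilon_\ell/D^{18}$ and tolerance $\alpha=\gamma/\epsilon_\ell$. It returns estimates for some edges.
>    - Each user keeps only those estimated edges that are within $3\epsilon_\ell$ of its largest estimate. A user with no estimates keeps all its edges.
> 3. In all remaining rounds, recommend to each $u$ any item of $G(u)$.

The tolerance $\alpha$ is roughly the fraction of users on which a phase may fail. It grows over time because late failures cost less.

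**Lemma 1.** Fix target items $j_u$ with $\frac1M\sum_u(R_u^\star-R_{uj_u})\le\gamma$. Suppose that w.h.p. each phase $\ell$ has length at most $\mathsf{Len}_\ell$ and makes at most $\mathsf{Out}_\ell$ outside queries. Suppose also that w.h.p., in each phase, all but $4\alpha M$ users $u$ satisfy both of the following:

- every estimate for $u$ is within $D^{17}\eta$ of the corresponding entry of $Y$;
- the pair $(u,j_u)$ is estimated if it lies in $G$.

Then

$$\mathsf{Reg}\lesssim\gamma T+\max_\ell\Big(\frac{\mathsf{Len}_\ell}{\epsilon_\ell}+\frac{\mathsf{Out}_\ell}{M\epsilon_\ell^2}\Big).$$

Our estimation routines use three modules. All vectors below have dimension at most $D$.

**Fit.** A *spanner* of a finite family of vectors is a basis of its span, chosen from the family, in which every member has coefficients in $[-2,2]$. For $n$ vectors it can be found in $nD^{O(1)}$ operations [AK08].

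Given pairs $(z_i,y_i)$, Fit computes a spanner $B$ of the $z_i$. It returns the minimum-norm $c$ with $\langle z_i,c\rangle=y_i$ for $i\in B$, so it reads at most $D$ labels. The *residual* of $c$ at $i$ is $|y_i-\langle z_i,c\rangle|$.

**Test.** Each routine keeps a list $J$ of *reference items*, initially empty. The embedding of user $u$ is $x_u=(Y_{uj'})_{j'\in J}$. Reading it may require outside queries.

Test$(j,P)$ queries $x_u$ and $Y_{uj}$ for all $u\in P$. It runs Fit on the pairs $(x_u,Y_{uj})$ together with the artificial pairs $(\eta e_{j'},0)$, where $e_{j'}$ ranges over the coordinate vectors of $\mathbb R^J$. If every residual is at most $D^3\eta$, the test *passes* and returns the fitted vector.

Otherwise $j$ is appended to $J$, and the routine starts a new *attempt* with fresh randomness. If several tests in a batch fail, only one item is appended. A routine gives up after $D$ attempts and returns no estimates; w.h.p. this does not happen.

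**Plan.** A vector $z$ is *$\kappa$-dominated* by a family $(z_i)_{i\in P}$ if

$$|\langle z,c\rangle|\le\kappa\max_{i\in P}|\langle z_i,c\rangle|\quad\text{for all }c.$$

An empty maximum is $0$. For $0<s\le M$ and $m>0$, define the sampling rates

$$\beta=\min\Big\{1,\frac{D^8}{\alpha s}\Big\},\qquad\omega=\min\Big\{1,\frac{D}{\alpha M}\Big\}\le\beta,\qquad\pi(m)=\min\Big\{1,\frac{4D^3}{m}\Big\}.$$

**Lemma 2.** Let $G$ be any graph and $z_1,\dots,z_M$ any vectors. Plan (Algorithm 4) reads $z_u$ only on at most $D$ $\beta$-samples of the users. It labels each edge *covered* or *leftover*, and it assigns probabilities $p_{uj}\le\beta$ to the edges, with the following properties.

- (a) Each item has at most $s$ leftover edges.
- (b) $\sum_up_{uj}\le D^9/\alpha$ for every item, and $\sum_jp_{uj}\le D^9N/(\alpha M)$ for every user.
- (c) Let $S\subseteq G$ be drawn afterwards so that, for each fixed $j$, the edges $(u,j)$ are included independently with probabilities $p_{uj}$. There is a set of *regular* users, determined before $S$ is drawn, for which the following holds w.h.p. At most $\alpha M$ users are not regular. For every covered edge $(u,j)$ with $u$ regular, $z_u$ is $D^4$-dominated by $(z_{u'})_{u'\in S(j)}$.

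The idea is as follows. The scouts give each item a box that contains the vectors of most of its neighbors. A typical user's unknown vector then lies in all but a few of the boxes of its items. This fact alone certifies, up to scaling, half of that user's edges. We repeat on the other half with a higher sampling rate.

> **Algorithm 2: HottEstimate$(G,\eta,\alpha)$**
>
> Set $s=\alpha M/h$, $m=\alpha\sqrt{N/h}$ and $\Phi=D^9\sqrt{hN}/\alpha$. Besides $J$, keep a collection of *pools*, initially empty. A pool is a list $Q$ of users, with repetitions allowed, together with a number $m_Q$. Both $J$ and the pools persist between attempts. One attempt is:
>
> 1. **Provisional embeddings.** For each item $j$, let $P_j$ be the union over pools $Q$ of a fresh $\pi(m_Q)$-sample of $Q$. Draw a $\pi(m)$-sample $\mathcal L$ of the items. For $j\in\mathcal L$, set $c_j=\text{Test}(j,P_j)$. For each user, let $w_u$ be the Fit of the pairs $(c_j,Y_{uj})$, $j\in\mathcal L\cap G(u)$.
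> 2. **Probes.** Run Plan with $z_u=(x_u,w_u)$. Put each edge $(u,j)$ in $S$ independently with probability $p_{uj}$. Let $S'$ be an $\omega$-sample of the covered edges. Query $S\cup S'$.
> 3. **Item fits.** Let $v_j$ and $v_j'$ be the Fits of the pairs $(w_u,Y_{uj})$ over $S(j)$ and over $S(j)\cup S'(j)$, respectively. *Flag* $j$ if either fit has a residual above $D^{12}\eta$ on its own data. The *witnesses* of $j$ are the users in the spanner of one such fit, plus one user with such a residual. Let $F$ be the set of flagged items.
> 4. **Many flags.** If $|F|>\Phi$, concatenate the witness sets into a new pool $Q$ with $m_Q=|F|/4$, and start a new attempt.
> 5. **Few flags.** For $j\in F$, draw a $\pi(\alpha M)$-sample $P_j'$ of the users and set $c_j'=\text{Test}(j,S(j)\cup S'(j)\cup P_j')$. For each user, let $w_u'$ be the Fit of the pairs $(c_j',Y_{uj})$, $j\in F\cap G(u)$.
> 6. **Output.** Return $\langle w_u',c_j'\rangle$ for all edges with $j\in F$, and $\langle w_u,v_j\rangle$ for covered edges with $j\notin F$.

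The provisional embeddings let ordinary users test the catalogue, which removes the bottleneck at the scouts. The audit sample $S'$ detects directions that are missing from $J$. Many flags indicate that Step 1 has missed a rare kind of user. In that case the witnesses supply enough users of that kind to share the work in the next attempt.

**Proposition 1.** W.h.p., HottEstimate leaves at most $\alpha M/h$ edges of each item without an estimate. For all but $3\alpha M$ users, every estimate is within $D^{17}\eta$ of $Y$. Moreover,

$$\mathsf{Len}\lesssim1+\frac N{\alpha M}+\frac{\sqrt{hN}}{\alpha^2M},\qquad\mathsf{Out}\lesssim\frac{\sqrt{hN}}{\alpha^2}.$$

**Regret Analysis (proof of Theorem 1).** HottElim is Algorithm 1 with this routine and

$$\gamma=\sqrt{\nu/T}+\Big(\frac{\sqrt{hN}}{MT}\Big)^{1/3}+\zeta .$$

Let $j_u$ be the best item of $u$ in the hott set. At most $h\cdot\alpha M/h=\alpha M$ target edges lack an estimate. This is the only use of the size of the hott set. Since $\alpha\epsilon_\ell=\gamma\le\epsilon_\ell\le1$, Lemma 1 and Proposition 1 give

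$$\mathsf{Reg}\lesssim\gamma T+\frac\nu\gamma+\frac{\sqrt{hN}}{M\gamma^2}\le3\gamma T .$$

The running time is bounded in Appendix B.2. ∎

**Illustrative example on why sub-matrix completion fails.** Let users be pairs $(a,b)\in[k]\times[k^2]$ and items be pairs $(x,y)\in[k]\times[2k^2]$, each replicated $n$ times. The reward $-(y-ax-b)^2/(4k^4)$ has rank at most $6$. The $k^4n^2$ optimal pairs are the point–line incidences.

Two distinct lines share at most one point, so any sub-matrix of optimal pairs has a side of size at most $n$. Any cover by such sub-matrices therefore has total side length at least $k^4n=\Omega(k(M+N))$. Completing them separately loses a factor $k$, which can be a power of $T$.

## 4 Algorithm ScoutElim and Guarantees on Reg (Theorem 2)

Without a small hott set, leftover edges cannot be discarded, so we query them directly. The phases are now long enough for users with known embeddings to make all the probes.

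> **Algorithm 3: ScoutEstimate$(G,\eta,\alpha,s)$.** One attempt is:
>
> 1. Run Plan with $z_u=x_u$.
> 2. Draw two independent $\beta$-samples of the users. Put each edge $(u,j)$ of a user in the first sample into $S$ with probability $p_{uj}/\beta$. Put each covered edge of a user in the second sample into $S'$ with probability $\omega/\beta$. All these choices are independent.
> 3. For every item, set $v_j=\text{Test}(j,S(j))$, and also run $\text{Test}(j,S(j)\cup S'(j))$.
> 4. For each user, let $w_u$ be the Fit of the pairs $(v_j,Y_{uj})$ over its covered edges. Estimate these edges by $\langle w_u,v_j\rangle$.
> 5. Each user with at most $sN/(\alpha M)$ leftover edges queries all of them and uses the answers as estimates.

**Proposition 2.** Let $0<s\le M$. W.h.p., for all but $3\alpha M$ users, ScoutEstimate estimates every edge to within $D^{10}\eta$ of $Y$. Moreover,

$$\mathsf{Len}\lesssim1+\frac{(1+s)N}{\alpha M},\qquad\mathsf{Out}\lesssim\frac M{\alpha s}.$$

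**Regret Analysis (proof of Theorem 2).** If $T\ge M^2N^3$, ScoutElim runs a separate UCB algorithm for each user. Its regret is $\widetilde O(\sqrt{NT})$ [LS20, Ch. 7], and here $\sqrt{NT}\le(N/M)^{1/5}T^{3/5}$.

Otherwise ScoutElim runs Algorithm 1 with ScoutEstimate and

$$\gamma=\sqrt{\nu/T}+(N/M)^{1/5}T^{-2/5},\qquad s=\sqrt{M/(N\gamma)} .$$

Then $\gamma\ge1/(MN)$, so $s\le M$. Take $j_u$ to be a best item of $u$. Lemma 1 and Proposition 2 give

$$\mathsf{Reg}\lesssim\gamma T+\frac\nu\gamma+\frac{sN}{M\gamma}+\frac1{s\gamma^2}=\gamma T+\frac\nu\gamma+\frac{2\sqrt{N/M}}{\gamma^{3/2}}\le4\gamma T .$$

The running time is bounded in Appendix B.2. ∎

## 5 Conclusion and Future Works

The optimal regret is attainable in fully polynomial time with up to $(M+N)/T$ hott items. At fixed rank, a system that is polynomially larger than its horizon needs no hott items assumption at all. The main open question is whether the exponent $3/5$ in Theorem 2 can be lowered to $1/2$ in polynomial time. Reducing the dependence on $r$ is also open.

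## Impact Statement

The guarantees concern the average user. The algorithms may serve a small group of atypical users poorly, which would matter in a deployment.

## Appendix A: Other Related Work

Separability was used in bandit problems by [S+17, K+17]. Kelner et al. [K+23] complete most rows and columns of an arbitrary low rank matrix. They sample the whole matrix uniformly, whereas we must stay almost entirely on a prescribed graph.

Several of our ingredients adapt known ideas:

- Appending an unexplained column to a reference list comes from adaptive matrix completion [KS14, BZ16].
- Lemmas 5 and 6 combine $\varepsilon$-nets [HW87] with peeling [AHY08].
- Using a uniform sample to find important rows, and then iterating, appears in [Cl95, C+15]. There the rows can be inspected. Plan reads only a few rows and serves $N$ overlapping families at once.
- Learning rare groups of users at coarser accuracy appears in [L+23, LZ26].
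- Lemma 10 is the polytope approximation argument of [Du74, BI75].

## Appendix B: Missing Algorithmic Modules and Proofs

### B.1 Preliminaries

Choose a maximum-volume basis among the rows of $R$. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Hence

$$R_{uj}=\langle a_u,b_j\rangle\quad\text{with }a_u,b_j\in[-1,1]^r .$$

These vectors are used only in the analysis.

A spanner $2D$-dominates every member of its family. So if Fit returns $c$, and some $c^\star$ has residual at most $\tau$ on the spanner, then

$$|\langle z_i,c-c^\star\rangle|\le2D\tau\quad\text{for every }i\text{ in the family.}\tag{1}$$

In particular, $c$ has residual at most $3D\tau$ at every member where $c^\star$ has residual at most $\tau$.

Say that $y\in\mathbb R^r$ is *generated* by a family if it is within $\ell_1$ distance $\eta$ of a signed sum of at most $D/2$ distinct members. The empty sum is allowed.

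**Lemma 3.** In any sequence of $D/2$ vectors from $[-1,1]^r$, some vector is generated by its predecessors.

*Proof.* The $2^{D/2}$ subset sums lie in $[-D/2,D/2]^r$. This cube is covered by $(Dr/\eta+1)^r$ cubes of side $\eta/r$. Since $\eta\ge D^{-18}T^{-1/2}$ and $C_0$ is large, that number is below $2^{D/2}$. So two different subsets have sums within $\ell_1$ distance $\eta$. The last vector in their symmetric difference is generated by its predecessors. ∎

**Lemma 4.** (a) At all times $|J|<D/2$.

(b) Suppose Test$(j,P)$ passes and returns $c$. If $a_u$ is generated by vectors that are $2D$-dominated by $(a_{u'})_{u'\in P}$, then $|Y_{uj}-\langle x_u,c\rangle|\le D^7\eta$.

*Proof.* (a) Suppose $b_j$ is generated by $(b_{j'})_{j'\in J}$, with coefficient vector $\sigma\in\{0,\pm1\}^J$. Then $\sigma$ has residual at most $(2+D/2)\eta\le D\eta$ at every user, and at most $\eta$ at the artificial pairs. By (1), the test passes. So no appended item is generated by its predecessors, and Lemma 3 applies.

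(b) The artificial pairs force $\|c\|_\infty\le D^3$. Let $g=b_j-\sum_{j'\in J}c_{j'}b_{j'}$. Then $\|g\|_\infty\le D^4$, and every user $u'$ satisfies

$$|Y_{u'j}-\langle x_{u'},c\rangle-\langle a_{u'},g\rangle|\le D^4\eta .$$

Hence $|\langle a_{u'},g\rangle|\le2D^4\eta$ for $u'\in P$. The hypothesis gives $|\langle a_u,g\rangle|\le\frac D2\cdot2D\cdot2D^4\eta+D^4\eta$. Applying the display to $u$ finishes the proof. ∎

By Bernstein's inequality, a sum $Z$ of independent Bernoulli variables with mean $\mu$ satisfies

$$\mu/2-D^2\le Z\le2\mu+D^2\tag{2}$$

except with probability $2e^{-D^2/3}$.

Now fix a family $(z_i)_{i\in X}$ with $|X|\le(D+1)(M+N)$. A *tail* is a set of the form $\{i:|\langle z_i,c\rangle|\ge\tau\}$. Since $X$ is finite, strict inequalities also define tails.

**Lemma 5.** W.h.p., a $p$-sample $P$ of $X$ satisfies, for every tail $W$,

$$p|W|/2-D^2\le|W\cap P|\le2p|W|+D^2 .$$

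*Proof.* A tail is a union of two sets cut out by halfspaces. By Sauer's lemma there are at most $(|X|+1)^{2D+2}$ tails. Since $\log(|X|+1)\le D/10$, a union bound in (2) gives failure probability at most $e^{-D}$. ∎

To *peel* $k$ spanners from a family is to repeat the following $k$ times: compute a spanner of what remains, and remove it.

**Lemma 6.** For every $m>0$ there is a subset of $X$, called its *$m$-core*, that omits at most $m$ indices and depends only on the family and $m$. W.h.p., a $\pi(m)$-sample of $X$ $2D$-dominates every vector in the core.

*Proof.* Write $p=\pi(m)$. If $p=1$, take the core to be $X$. Otherwise peel $\lceil3D^2/p\rceil$ spanners and let the core be what remains. This removes at most $4D^3/p=m$ indices.

Let $i$ be in the core, and suppose $\tau=|\langle z_i,c\rangle|>0$. Every peeled spanner meets the tail $W=\{i':|\langle z_{i'},c\rangle|\ge\tau/(2D)\}$. So $p|W|\ge3D^2$, and by Lemma 5 the sample meets $W$. ∎

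### B.2 The module Plan and proof of Lemma 2

The *box* of a linearly independent family is the set of its linear combinations with coefficients in $[-2,2]$. The empty family has box $\{0\}$.

For a box $E$, let $U^1$ be the dual basis within its span, and let $U^0$ be a basis of the orthogonal complement. Together these contain at most $D$ vectors. For $\lambda>0$,

$$z\in\lambda E\iff|\langle z,w\rangle|\le2\lambda\ \ \forall w\in U^1\quad\text{and}\quad\langle z,w\rangle=0\ \ \forall w\in U^0.\tag{3}$$

**Lemma 7.** Given $n$ boxes and an integer $k\ge1$, we can mark at most $2Dk$ of them, in $knD^{O(1)}$ operations, so that the following holds. If $z$ lies outside fewer than $k$ of the boxes, then $z\in2D\cdot E$ for every unmarked box $E$.

*Proof.* Repeat the following $k$ times. Compute a spanner of all $U^1$-vectors of the unmarked boxes, and a spanner of all their $U^0$-vectors. Mark the at most $2D$ boxes that contribute to these spanners.

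In some repetition, $z$ lies in every newly marked box. Take any box that is never marked, and expand its vectors in the two spanners of that repetition. This gives $|\langle z,w\rangle|\le4D$ on its $U^1$ and $\langle z,w\rangle=0$ on its $U^0$. Now apply (3). ∎

> **Algorithm 4: Plan$(G,\alpha,s,z)$**
>
> Set $H=G$ and all $p_{uj}=0$. An edge leaves $H$ as soon as it is labelled. For $\Gamma=N,N/2,N/4,\dots$, make the following pass, until $H$ is empty.
>
> 1. For each item with $|H(j)|\le s$, label its edges in $H$ leftover.
> 2. For each other item, put
> $$q_j=\min\Big\{1,\ \frac{D^8}{\alpha\max\{|H(j)|,\ M\Gamma/N\}}\Big\},$$
> and replace $p_{uj}$ by $\max\{p_{uj},q_j\}$ for $u\in H(j)$. If $q_j=1$, label these edges covered.
> 3. Draw a $\beta$-sample of the users (the scouts) and read their vectors. For each item that still has edges in $H$, keep each scout in $H(j)$ independently with probability $q_j/\beta$. Peel $8D^2$ spanners from the kept scouts. Let $E_j$ be the box of the last spanner.
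> 4. If $\Gamma<4D$, label all edges of $H$ covered. Otherwise, for each user $u$, apply Lemma 7 to $(E_j)_{j\in H(u)}$ with $k=\lfloor\Gamma/(4D)\rfloor$, and label the unmarked edges covered.

*Proof of Lemma 2.* At the start of each pass, $|H(u)|\le\Gamma$ for all $u$. This holds initially, and Step 4 leaves each user at most $2Dk\le\Gamma/2$ edges. There are at most $1+\log_2N\le D$ passes. In Step 2 we have $|H(j)|>s$, so $q_j\le\beta$.

Part (a) follows from Step 1. In one pass, the rates on the edges of an item sum to at most $D^8/\alpha$. Those on the edges of a user sum to at most $\Gamma\cdot D^8N/(\alpha M\Gamma)$. Summing over passes gives (b). It remains to prove (c).

*Most users lie in most of their boxes.* Fix a pass and an item $j$ that reaches Step 3, so that $q_j<1$. Its kept scouts form a $q_j$-sample of $H(j)$, and we may assume Lemma 5 holds for them.

Every kept scout outside the peeled spanners lies in $E_j$. So at most $8D^3$ kept scouts lie outside $E_j$. By (3), the set $\{u\in H(j):z_u\notin E_j\}$ is a union of at most $D$ tails. By Lemma 5, each has size at most $2(8D^3+D^2)/q_j\le18D^3/q_j$.

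Call an edge $(u,j)\in H$ an *exception* if $z_u\notin E_j$. The number of exceptions in this pass is at most

$$\sum_j\frac{18D^4}{q_j}\le\frac{18\alpha}{D^4}\sum_j\Big(|H(j)|+\frac{M\Gamma}N\Big)\le\frac{36\,\alpha M\Gamma}{D^4}.$$

Call a user *regular* if, in every pass, it has fewer than $\max\{1,\lfloor\Gamma/(4D)\rfloor\}$ exceptions. This threshold is at least $\Gamma/(8D)$. So at most $D\cdot288\,\alpha M/D^3\le\alpha M$ users are not regular.

If $u$ is regular and $(u,j)$ is labelled covered in Step 4, then $z_u\in2D\cdot E_j$. For $\Gamma\ge4D$ this is Lemma 7. For $\Gamma<4D$, the user has no exceptions.

*The probes dominate the boxes.* Since $p_{uj}\ge q_j$ on $H(j)$, the set $S(j)$ can be coupled to contain a $q_j$-sample of $H(j)$. Assume Lemma 5 for this sample as well.

Fix $c$, and let $\tau$ be the largest value of $|\langle\cdot,c\rangle|$ on the last spanner. Every $z\in2D\cdot E_j$ satisfies $|\langle z,c\rangle|\le4D^2\tau$. If $\tau=0$ there is nothing more to prove. Otherwise, all $8D^2$ spanners meet the tail

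$$W=\{u\in H(j):|\langle z_u,c\rangle|\ge\tau/(2D)\}.$$

The upper bound of Lemma 5, applied to the scouts, gives $q_j|W|\ge3.5D^2$. The lower bound, applied to the probes, then shows that $S(j)$ meets $W$. So $z$ is dominated by $S(j)$ with factor $8D^3\le D^4$.

Finally, an edge labelled covered in Step 2 has $p_{uj}=1$, so $u\in S(j)$. ∎

**Running time.** Step 4 costs $MN^2D^{O(1)}$ operations per pass. All other computations in an attempt fit within the same bound. There are at most $D$ phases, $D$ attempts per phase and $D$ passes per attempt. Issuing recommendations, including the UCB case of Theorem 2, costs $\lesssim MT$.

### B.3 The audit

In the next lemma, residuals refer to the pairs $(z_u,Y_{uj})$.

**Lemma 8.** Fix an output of Plan and a set $S$ that satisfy the conclusion of Lemma 2(c). Fix a set $\mathcal I$ of items and, for each $j\in\mathcal I$, a vector $f_j$ with residual at most $\tau$ on $S(j)$. Call a covered edge $(u,j)$ *wrong* if $u$ is regular, $j\in\mathcal I$, and $f_j$ has residual above $D^5\tau$ at $u$.

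Let $S'$ contain each covered edge with probability $\omega$, independently across users. Then w.h.p. the following implication holds. If every $j\in\mathcal I$ has some vector $f_j'$ with residual at most $\tau$ on $S(j)\cup S'(j)$, then at most $\alpha M$ users have a wrong edge.

*Proof.* Suppose more than $\alpha M$ users have a wrong edge, and choose one such edge for each. The set $S'$ misses all of them with probability at most $e^{-D}$. So assume $(u,j)\in S'$ is wrong.

If $f_j'$ existed, then $|\langle z_{u'},f_j-f_j'\rangle|\le2\tau$ for $u'\in S(j)$. Domination would give $|\langle z_u,f_j-f_j'\rangle|\le2D^4\tau$. Then $f_j$ would have residual at most $(2D^4+1)\tau\le D^5\tau$ at $u$, a contradiction. ∎

### B.4 Proof of Proposition 1

We analyze each attempt conditionally on the earlier ones, and take a union bound over attempts.

**The number of attempts.** The core of a pool $Q$ means the $m_Q$-core of $(a_u)_{u\in Q}$. Call a user $u$ *represented* if $a_u$ is generated by the vectors in the cores of the current pools.

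Call an item *accepted* if Test$(j,P_j)$ would pass, and let $c_j$ be the vector it would return. This makes sense for all items, because $Y$ is fixed, and it does not depend on $\mathcal L$. By Lemma 6, w.h.p. every $P_j$ $2D$-dominates all vectors in the cores of all pools. Lemma 4(b) then gives

$$|Y_{uj}-\langle x_u,c_j\rangle|\le D^7\eta\quad\text{for represented }u\text{ and accepted }j.\tag{4}$$

If more than $m$ items are not accepted, then w.h.p. $\mathcal L$ contains one of them, and the attempt ends with a longer $J$. So suppose that at most $m$ items are not accepted, and that none of them is in $\mathcal L$.

For each user $u$, apply Lemma 6 to the vectors $c_j$ of the accepted items in $G(u)$. Call $(u,j)$ *unlucky* if $j$ is one of these items and lies outside their $m$-core. There are at most $Mm$ unlucky edges. W.h.p., for each other accepted $j\in G(u)$, the vector $c_j$ is $2D$-dominated by the vectors of $\mathcal L\cap G(u)$.

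Let $u$ be represented. By (4) and (1), $|\langle w_u-x_u,c_j\rangle|\le2D^8\eta$ for $j\in\mathcal L\cap G(u)$. So if $j\in G(u)$ is accepted and $(u,j)$ is not unlucky, then

$$|Y_{uj}-\langle w_u,c_j\rangle|\le D^7\eta+4D^9\eta\le D^{10}\eta.\tag{5}$$

Now let $j$ be flagged and accepted. If (5) held at all its witnesses, then (1) with $c^\star=c_j$ would bound the offending residual by $3D^{11}\eta\le D^{12}\eta$. Therefore $j$ has an unrepresented witness, or it has an unlucky edge in $S\cup S'$.

The expected number of unlucky edges in $S\cup S'$ is at most $2\beta Mm\le2D^8\sqrt{hN}/\alpha$. By (2), w.h.p. the number of flagged items with no unrepresented witness is at most

$$m+4D^8\sqrt{hN}/\alpha+D^2\le\Phi/2 .$$

If Step 4 creates a pool, then more than $|F|/2$ of its entries are unrepresented. Its core omits at most $|F|/4$ entries, so the core contains an unrepresented user. Choose one such user from each pool. None of their vectors is generated by the earlier chosen ones. By Lemma 3 there are fewer than $D/2$ pools. Together with Lemma 4(a), this shows that one of the first $D$ attempts reaches Step 6.

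**Accuracy.** In each attempt, apply Lemma 8 with $\tau=D^{12}\eta$ and $f_j=(0,v_j)$. Let $\mathcal I$ be the set of items for which $v_j$ has residual at most $\tau$ on $S(j)$. These choices do not depend on $S'$, and $\mathcal I$ contains every unflagged item.

If the attempt reaches Step 6, the required vectors $f_j'$ exist. Take $(0,v_j')$ for $j\notin F$, and $(c_j',0)$ for $j\in F$. So, apart from at most $\alpha M$ irregular users and $\alpha M$ users with a wrong edge, all estimates on unflagged items have error at most $D^{17}\eta$.

For flagged items, let $u$ lie in the $\alpha M$-core of $(a_u)_{u\in[M]}$. By Lemmas 6 and 4(b), w.h.p. $|Y_{uj}-\langle x_u,c_j'\rangle|\le D^7\eta$ for all $j\in F$. By (1), the estimates $\langle w_u',c_j'\rangle$ have error at most $3D^8\eta$. This excludes at most $\alpha M$ further users.

Only leftover edges can lack an estimate. Each item has at most $s=\alpha M/h$ of them.

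**Cost.** Put $\Lambda=1+N/(\alpha M)$. By (2), the following bounds hold w.h.p. in every attempt.

- *Step 2.* By Lemma 2(b), $S\cup S'$ has $\lesssim\Lambda$ edges at each user and $\lesssim1/\alpha$ at each item. None of them is outside. There are $\lesssim h/\alpha^2\le\sqrt{hN}/\alpha^2$ scouts.
- *Step 1.* We have $|\mathcal L|\lesssim N/m=\sqrt{hN}/\alpha$. Each pool has $|Q|\le4(D+1)m_Q$, so $|P_j|\lesssim1$. A user occurs $\lesssim\Lambda$ times in a pool, because witnesses come from $S\cup S'$. Also $m_Q>\Phi/4$, so $|\mathcal L|\,\pi(m_Q)\lesssim1$. Hence each user takes part in $\lesssim\Lambda$ tests.
- *Step 5.* There are at most $\Phi$ tests, each on $\lesssim1/\alpha$ users. Each user takes part in $\lesssim\Lambda+\Phi/(\alpha M)$ of them.

Reading an embedding takes fewer than $D$ queries. Each user's Fit makes at most $D$ queries, all on $G$. An attempt has $O(D)$ batches. Summing gives the stated bounds. ∎

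### B.5 Proof of Proposition 2

By Lemma 4(a), one of the first $D/2$ attempts finishes. In each attempt, apply Lemma 8 with $\tau=D^3\eta$ and $f_j=v_j$, where $\mathcal I$ is the set of items whose first test passes. In a finishing attempt $\mathcal I=[N]$, and the second tests supply the vectors $f_j'$.

So for all but $2\alpha M$ users, $|Y_{uj}-\langle x_u,v_j\rangle|\le D^8\eta$ on every covered edge. By (1) with $c^\star=x_u$, Step 4 estimates these edges to within $3D^9\eta$. There are at most $sN$ leftover edges, so Step 5 skips at most $\alpha M$ users.

Outside queries are used only to read embeddings, on at most $D+2$ $\beta$-samples per attempt. Since $M/(\alpha s)\ge1$, (2) gives $\mathsf{Out}\lesssim M/(\alpha s)$.

By Lemma 2(b) and (2), a user sampled in Step 2 has $\lesssim1+N/(\alpha\beta M)$ edges in $S\cup S'$. We have $1/(\alpha\beta)\le1/\alpha+s$. Steps 4 and 5 add at most $D+sN/(\alpha M)$ queries per user. This gives the bound on the length. ∎

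### B.6 Proof of Lemma 1

The regret in each round is nonnegative, so we may charge for all phases even if the horizon ends earlier. The failure of our high-probability events contributes at most $2$.

Say that $u$ *fails* in phase $\ell$ if it is among the $4\alpha M$ exceptional users, or if $R_u^\star-R_{uj_u}>\epsilon_\ell$. By Markov's inequality, at most $5\alpha M$ users fail in that phase. For the others, every estimate is within $(D^{17}+1)\eta\le\epsilon_\ell$ of $R$.

Suppose $u$ does not fail in phases $1,\dots,\ell$. By induction, $j_u\in G(u)$ at the start of phase $\ell$. Its estimate is at least $R_u^\star-2\epsilon_\ell$, and no estimate exceeds $R_u^\star+\epsilon_\ell$. So $j_u$ survives, and every surviving item has reward at least $R_u^\star-6\epsilon_\ell$.

Hence a user that has not failed before phase $\ell$ has gap at most $12\epsilon_\ell$ on all its edges during that phase. Since $G$ only shrinks, this bound persists even if the user then fails. A user that never fails has gap at most $12\gamma$ after the last phase. An outside recommendation has gap at most $2$.

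Let $n_\ell\lesssim\epsilon_\ell^{-2}$ be the number of rounds per query. Since $\alpha\epsilon_\ell=\gamma$,

$$\mathsf{Reg}\le2+12\gamma T+\sum_\ell\Big[12\epsilon_\ell n_\ell\mathsf{Len}_\ell+\frac{2n_\ell\mathsf{Out}_\ell}M+60\gamma T\Big].$$

There are at most $D$ phases, which proves the lemma. ∎

### B.7 Proof of Corollary 1

**Lemma 10.** For every integer $g\ge1$, $R$ has a $\big(2r(r+1)g^{r-1},\ r^{3/2}/g^2\big)$-hott set.

*Proof.* Let $K\subseteq[-1,1]^r$ be the convex hull of the $b_j$. Divide each of the $2r$ facets of $[-2,2]^r$ into $g^{r-1}$ equal cubes. For each cube center, take its nearest point in $K$ and write that point as a convex combination of at most $r+1$ of the $b_j$. Let $\mathcal A$ consist of all items used.

Fix a user with $a_u\ne0$. Let $e=a_u/\|a_u\|_2$, and let $b\in K$ maximize $\langle e,\cdot\rangle$. The ray from $b$ in direction $e$ meets the boundary of $[-2,2]^r$ at a point $y=b+\lambda e$ with $\lambda\ge1$. Some center $y'$ satisfies $\|y-y'\|_2\le2\sqrt r/g$. Its nearest point $b'\in K$ satisfies $\langle y'-b',b-b'\rangle\le0$. Therefore

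$$\lambda\langle e,b-b'\rangle\le\langle y-y',b-b'\rangle-\|b-b'\|_2^2\le\tfrac14\|y-y'\|_2^2\le r/g^2 .$$

One of the items representing $b'$ has reward at least $\langle a_u,b'\rangle$. Since $\|a_u\|_2\le\sqrt r$, its gap is at most $r^{3/2}/g^2$. ∎

*Proof of Corollary 1.* If $hT\lesssim M+N$, then $hN/M^2\lesssim\nu^2/T$. The middle term of Theorem 1 is then $\lesssim\nu^{1/3}\sqrt T\le\sqrt{\nu T}$.

For (a), run HottElim with $h=\min\{N,\lfloor(M+N)/T\rfloor\}$ and $\zeta=T^{-1/2}$.

For (b), apply Lemma 10 with $g=\lfloor T^{1/4}\rfloor$. Run HottElim with $h=\min\{N,2r(r+1)g^{r-1}\}$ and $\zeta=4r^{3/2}/\sqrt T$. Then $hT\le2r(r+1)(M+N)$ and $\zeta T\lesssim\sqrt T$. ∎
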